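# The Optimal Query–Approximation Trade-off for Submodular Subtree Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint sentence extraction and compression can be modeled as the maximization of a monotone submodular function over the rooted subtrees of a forest. We determine how well this can be done when the function is arbitrary and is given by a value oracle. For every fixed integer $t\ge2$, a randomized algorithm that makes $n^t$ queries must lose a factor $\Omega(\log n/\log t)$, even on a single tree with $n$ unit-cost nodes. The same bound holds for finding a subtree of maximal density. For reaching a polynomially bounded integer target at minimum cost, the loss is $\Omega(\log^2 n/\log t)$. These bounds need no complexity assumption, and deterministic algorithms match them in time $n^{O(t)}$. Consequently, polynomially many queries cannot improve the recent $O(\log n)$ ratio for submodular orienteering, or the $O(\log^2 Q)$ ratio for polymatroid Steiner tree with target $Q$, by more than a constant factor.

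## 1 Introduction

Morita et al. (2013) represent a summary as a union of rooted subtrees of dependency trees. Their greedy algorithm repeatedly calls a local search for the subtree with the largest gain per cost, and their constant guarantee presupposes that this search is exact. They implement it for sums of word scores, in time exponential in the number of repeated words. They leave open how to handle an arbitrary monotone submodular objective.

Work on network design has since narrowed the possibilities. Ratio $O(\log n)$ is achievable in polynomial time (Belgi and Nutov, 2026), and $O(\log n/\log\log n)$ in quasi-polynomial time (Chekuri and Pál, 2005; Ghuge and Nagarajan, 2020). The published lower bounds that we know of stop at $\log n/\log\log n$. There is a reason for this. They place a hard instance at each level of a tree, and a level must have at least polylogarithmic degree to hold one. Such a tree has only $O(\log n/\log\log n)$ levels.

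We show that the answer in the value oracle model is logarithmic, and we find its dependence on the exponent of the query bound. Our construction spreads a single secret over $\Theta(\log n)$ levels, most of which have constant degree. A hierarchy of consistency checks forces a valuable subtree to use essentially one candidate for the secret throughout. The objective then penalizes every candidate except the right one, in a way that queries can hardly detect.

The lower bounds concern general submodular objectives. They make no claim about explicitly listed word scores.

## 2 Related Work

Write $f(A\mid B)=f(A\cup B)-f(B)$. A set function is *monotone submodular* if the gain $f(\{u\}\mid B)$ is nonnegative and does not increase as $B$ grows. We always assume $f(\emptyset)=0$. Under a cardinality constraint, polynomially many queries can secure a fraction $1-e^{-1}$ of the optimum and no larger constant fraction (Nemhauser and Wolsey, 1978). We seek the corresponding threshold for subtrees.

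For coverage functions, the covering version of our problem is group Steiner tree on trees. Garg et al. (2000) obtained ratio $O(\log n\log k)$ for $k$ groups. Calinescu and Zelikovsky (2005) treated general objectives, building on Chekuri et al. (2006). Following Hajiaghayi and Yun (2026), Belgi and Nutov (2026) obtained ratio $O(\log n)$ for submodular orienteering and $O(\log^2Q)$ for polymatroid Steiner tree in general graphs.

Halperin and Krauthgamer (2003) proved conditional $\log^{2-\epsilon}k$ hardness for group Steiner tree. Under stronger assumptions, including the Projection Games Conjecture, Grandoni et al. (2019) raised this to $\Omega(\log^2k/\log\log k)$. Chekuri et al. (2026) deduce $\Omega(\log n/\log\log n)$ for orienteering.

We borrow several tools.

- Equal total costs per level and random branching processes come from Halperin and Krauthgamer (2003) and Halperin et al. (2007).
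- The function that hides the secret adapts the matroids of Balcan and Harvey (2011).
- Testing an encoded matrix through random row combinations follows Rothblum et al. (2013) and Ames et al. (2017).
- The last step for the covering problem is a symmetry argument in the style of Mirrokni et al. (2008).
- The rounding device in Lemma 7 appears in arXiv:2612.11684.

The new ingredients are the *links* of Section 4.2 and their use at all scales simultaneously. They were suggested by the integrality gap instances of Zosin and Khuller (2002) and Li and Laekhanukit (2022).

## 3 Submodular Maximization over Rooted Subtrees

### 3.1 Problem Definition

We are given a rooted forest on a set $V$ of $n$ nodes, positive additive costs $c$, and an oracle for a monotone submodular function $f$ on $V$. A set is *valid* if it contains all ancestors of its members. We consider three problems over valid sets $F$.

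- **Budgeted extraction:** maximize $f(F)$ subject to $c(F)\le L$.
- **Maximal density:** maximize $f(F)/c(F)$ with $F\neq\emptyset$.
- **Cover:** for integer-valued $f$ and an integer $2\le Q\le f(V)$, minimize $c(F)$ subject to $f(F)\ge Q$.

An algorithm may query any subset of $V$, valid or not. It has *ratio* $\alpha\ge1$ if, on every instance, it returns a feasible solution within a factor $\alpha$ of the optimum with probability at least $1/2$. Logarithms are binary, and constants in asymptotic notation are absolute.

### 3.2 Lower Bound and Greedy Algorithm

**Theorem 1** *There is a constant $\gamma>0$ such that the following holds for every integer $t\ge2$ and all sufficiently large $n$. On trees with $n$ unit-cost nodes, no randomized algorithm that makes at most $n^t$ queries has*

1. *ratio $\gamma\log n/\log t$ for budgeted extraction or for maximal density, or*
2. *ratio $\gamma\log^2n/\log t$ for cover.*

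*This holds with unlimited computation, and for integer-valued objectives bounded by $2n^4$.*

**Theorem 2** *For integers $2\le t\le n$, deterministic algorithms using $n^{O(t)}$ queries and arithmetic operations achieve ratio $O(\log n/\log t)$ for budgeted extraction and maximal density, and ratio $O(\log n\log Q/\log t)$ for cover.*

Both proofs are in the appendix. Theorem 1 is our main result, and Theorem 2 shows that it is tight. The latter uses Algorithm 1, a version of the recursive greedy method of Chekuri and Pál (2005) in which a price $\lambda$ replaces the budget.

**Algorithm 1** $\mathrm{Extract}(V,f,d)$, for a forest with fewer than $t^d$ nodes.

1. If $V=\emptyset$, return $\emptyset$.
2. Find a set $Z$ of fewer than $t$ nodes whose removal leaves components with fewer than $t^{d-1}$ nodes.
3. For each $Y\subseteq Z$:
   - Let $P$ consist of $Y$ and its ancestors.
   - Delete $P$, and delete the nodes of $Z\setminus P$ with their descendants. Call the remaining components $V_1,\dots,V_m$.
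   - Set $T\leftarrow P$. For $j=1,\dots,m$, add $\mathrm{Extract}(V_j,f(\cdot\mid T),d-1)$ to $T$.
4. Return the candidate $T$ that maximizes $d\,f(T)-\lambda c(T)$.

### 3.3 Relation with Discrete Optimization

In a tree with unit edge lengths, the closed walks of length at most $2(L-1)$ from the root visit exactly the rooted subtrees with at most $L$ nodes. Cover on a tree is a case of polymatroid Steiner tree. Theorem 1 therefore gives the following.

**Corollary 1** *With polynomially many value queries, submodular orienteering has no $o(\log n)$-approximation, and polymatroid Steiner tree has no $o(\log^2Q)$-approximation. Both statements hold on undirected trees.*

Thus the two bounds of Belgi and Nutov (2026) have the optimal order in this model. The factor $\log\log n$ saved by the quasi-polynomial algorithms requires superpolynomially many queries. The valid sets of size at most $L$ form a truncated branching greedoid, so the logarithmic lower bound also applies to greedoid constraints.

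## 4 Construction of Hard Instances

Fix a power of four $b\ge4$. Let $N$ be a sufficiently large power of 16, and put
$$\ell=N^{1/4},\quad k=N^{3/4},\quad h=N/b,\quad \theta=N^{-2},\quad \tau=2/\theta,\quad \kappa=\log(4/\theta^2).$$

A *secret* is a matrix $X\in\mathbb F_2^{\ell\times k}$, so there are $2^N$ secrets. By the Gilbert–Varshamov bound, there are binary linear codes of dimensions $k$ and $\ell$ with rate $1/4$ and relative distance at least $1/8$. Call them the *row code* and the *column code*, and let $G$ generate the row code.

Encode each column of $XG$ with the column code and write bits as signs. This gives a string $z_X\in\{\pm1\}^{16N}$, whose coordinates are arranged in $4k$ columns.

### 4.1 The Tree

The tree records a sequence of *rounds*. Each round consists of a question from a fixed finite set, followed by an answer. A node at depth $j$ is a transcript of the first $j$ rounds.

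Let $w(v)$ be the probability that independent uniform questions agree with those in $v$. Put $w(F)=\sum_{v\in F}w(v)$, and $w(u\mid v)=w(u)/w(v)$ for a descendant $u$ of $v$. We use $w$ as the cost and convert to unit costs at the end.

The rounds are divided into $\lceil\log^2N\rceil$ consecutive *passes*. Pass $s$ has a parameter $H=4^I$, the largest power of four not exceeding $h/s^2$.

Within a pass, split the $16N$ coordinates recursively into four equal parts until there are $H$ parts. The sets in this hierarchy are *blocks*. The smallest blocks have *scale* 0, and the *top block*, which contains all coordinates, has scale $I$. Put $m_0=1$ and $m_i=K2^i$ for $i\ge1$, where $K$ is a large absolute integer constant.

A pass has one test round for each block, in postorder, followed by a hash round and a column round.

- **Test at scale 0.** The question is a coordinate of the block. The answer is a sign.
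- **Test at scale $i\ge1$.** The question has $m_i$ rows. Each row lists one coordinate from each of the four child blocks. The answer gives a sign for every listed position.
- **Hash round.** The question is $R\in\mathbb F_2^{\kappa\times\ell}$. The answer is $U\in\mathbb F_2^{\kappa\times k}$.
- **Column round.** The question lists $m_I$ column indices. For each listed index $j$, the answer gives a vector $x\in\mathbb F_2^\ell$ with $Rx=(UG)_j$. Only such answers are allowed. The encoding of $x$ assigns a sign to each coordinate of that column.

Repetitions in questions are permitted. An *entry* is one occurrence of a coordinate in a test or column round, and it carries the sign given in the answer.

The *honest subtree* $F_X$ includes every question and answers it according to $X$. It answers tests by $z_X$, the hash round by $RX$, and the column round by the columns of $XG$.

### 4.2 Objective Function

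A *segment* is an interval of rounds within a pass. If $v$ is a node at its start, the *continuations* of $v$ are its descendants at the end of the segment. A *rule* gives each such $v$ a monotone submodular function $g$ on sets of continuations, with values in $[0,1]$ and with
$$g(\{u\})\le w(u\mid v).\tag{1}$$

A *seed rule* is specified by a random seed that *accepts* some continuations. Its value $g(A)$ is the probability that some member of $A$ is accepted. We use two seed rules and one further rule.

**Free rule.** The segment is one round. The seed is a uniform question, and it accepts all answers to that question.

**Link.** Let $P$ be a block of scale $i$, and put $m=m_i$. The link of $P$ starts with the test of $P$, called the *early* round. It ends with the *late* round, which is the test of the parent of $P$, or the column round if $P$ is the top block.

Each of these two rounds has $m$ *slots*.

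- The early slots are the rows of the test of $P$, or its single entry if $i=0$.
- The late slots are obtained by splitting the $m_{i+1}$ entries of the parent's test that come from $P$ into $m$ equal groups. For the top block, they are the $m$ listed columns.

Different slots use independent parts of a uniform question. In each slot, a uniformly chosen entry has a coordinate that is uniform in $P$.

The seed contains uniform default questions for all rounds of the segment. Independently for each $e\in\{1,\dots,m\}$, it also contains:

- a uniform coordinate $j_e\in P$ and an independent uniform sign $\sigma_e$;
- for each of the two slots numbered $e$, a *planted* value with one *marked* entry, drawn uniformly subject to the marked coordinate being $j_e$.

For each $E\subseteq\{1,\dots,m\}$, modify the default questions by planting early slot $e$ for $e\in E$ and late slot $e$ for $e\notin E$. A continuation is *accepted through $E$* if it has these questions, answers the marked early entry by $\sigma_e$ for each $e\in E$, and answers the marked late entry by $-\sigma_e$ for each $e\notin E$. It is accepted if this happens for some $E$.

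**Hash rule.** The segment is the hash round. For a set $A$ of pairs $(R,U)$, write $\|A\|=|A|/2^{\kappa\ell}$. Let $C_X$ be the set of all pairs $(R,RX)$. For a set $J$ of secrets, define
$$B(J,A)=\Big\|A\cup\bigcup_{X\in J}C_X\Big\|-(1-\theta)|J|,$$
$$r_0(A)=\min\Big\{1,\ \min_{|J|\le\tau}B(J,A)\Big\}.$$
Define $r_X$ in the same way, allowing only sets $J$ with $X\notin J$. The subscript $0$ always refers to the version with no secret.

**Schedules.** A *schedule* partitions a pass into segments with rules. Rounds not mentioned below use the free rule. A random schedule is drawn from one of four equally likely *modes*.

- **Free mode.** All rounds are free.
- **Hash mode.** The hash round uses the hash rule.
- **Base mode.** Each block of scale 1 independently chooses a uniform child, and the link of that child is used.
- **Multiscale mode.** Each block of scale $i\ge1$ is independently *selected* with probability $\pi_i=(4^{-i}+4^i/H)/16$. The link of a selected block $P$ is used unless $P$ lies in the parent of another selected block of equal or greater scale. For this purpose, the top block is its own parent.

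A link other than the top one lies within the consecutive rounds belonging to the parent block and its descendants. Hence the links of a schedule are disjoint. Also $4\sum_i\pi_i<1/2$, so a selected link is used with conditional probability at least $1/2$.

**The objective.** Given $S\subseteq V$, set $p_v=\mathbf 1[v\in S]$ at the end of the last pass. Suppose that the values at the end of a pass are known. For each schedule $\omega$, work backwards through its segments using
$$p_v^\omega=\hat g\big((p_u^\omega)_u\big).$$
Here $g$ is the rule at $v$, and $\hat g(p)$ is the expected value of $g$ on a set that contains each $u$ independently with probability $p_u$. At the start of the pass, put $p_v=\mathbb E_\omega\, p_v^\omega$.

The value at the root is $f_0(S)$ when all hash rules are $r_0$. It is $f_X(S)$ when all hash rules are $r_X$.

## 5 Properties of the Construction

**Proposition 1** *There is an absolute constant $C\ge1$ such that, for fixed $b$ and sufficiently large $N$:*

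- *(a) The functions $f_0$ and $f_X$ are monotone submodular, and $0\le f_0\le f_X\le1$.*
- *(b) $f_X(F_X)=1$. The cost $w(F_X)$ is independent of $X$ and is at most $4h$.*
- *(c) For every $S\subseteq V$, we have $\sum_X(f_X(S)-f_0(S))\le\tau\,w(V)$.*
- *(d) For every valid $F$, we have $f_0(F)\le C\,w(F)/h^2$.*
- *(e) A complete transcript has $O(h\log b)$ bits.*

Parts (b) and (d) give a gap of $\Omega(h)$. By (c), detecting it takes about $2^{bh}$ queries, while by (e) the tree has only $b^{O(h)}$ nodes.

The main work is in (d). The tests at scale 0 define a reference string $z$, one small piece at a time. A link detects a drop in agreement with $z$ between its early and late rounds. A link with $m$ slots errs with probability exponentially small in $m$, so large blocks can be checked with short questions.

A subtree therefore either loses value at some link or stays close to $z$ in the column round. In the second case it must also answer the hash round consistently with one secret, and $r_0$ penalizes this.

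## 6 Conclusions and Future Work

For arbitrary monotone submodular objectives given by an oracle, the best ratio for subtree extraction with $n^{\Theta(t)}$ queries is $\Theta(\log n/\log t)$ for fixed $t$. This also settles the approximability of the local search of Morita et al. (2013) for general objectives. Covering a polynomially bounded target costs one further logarithm in the worst case.

The hash rule goes beyond coverage functions, and our proof depends on it. It remains open whether the same query lower bound holds when the oracle is promised to be a coverage function.

## Appendix

### A.1 The Rules

**Lemma 1** *Let $g$ be monotone submodular. Let the functions $g_u$ be monotone submodular, with values in $[0,1]$ and with disjoint ground sets. Then $\hat g((g_u)_u)$ is monotone submodular. Moreover, $0\le\partial_u\hat g\le g(\{u\})$.*

**Proof.** The derivative $\partial_u\hat g$ is the expected gain of $u$ over a random set of the other elements. It lies in the stated range, does not depend on coordinate $u$, and is nonincreasing in the other coordinates. The gain of an element in the ground set of $g_u$ is $\partial_u\hat g$ times its gain in $g_u$. Both factors are nonnegative and nonincreasing. □

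Together with (1), this shows that every segment satisfies
$$p^\omega_v\le\sum_uw(u\mid v)\,p^\omega_u.\tag{2}$$

**Lemma 2** *The functions $r_0\le r_X$ are rules. For all $X$ and $A$,*
$$r_X(C_X)=1,\qquad r_0(A)\le\theta+\|A\setminus C_X\|,\qquad \sum_{X'}\big(r_{X'}(A)-r_0(A)\big)\le\tau.$$

**Proof.** We have $\|C_X\|=1$, and $\|C_X\cap C_{X'}\|\le2^{-\kappa}$ for $X\ne X'$. Hence, for $|J|\le2\tau$,
$$B(J,A)\ge\theta|J|-2^{-\kappa}|J|^2/2\ge\theta|J|/2.\tag{3}$$
Let $r$ be $r_0$ or $r_X$. It is nonnegative and monotone. Taking $J=\emptyset$ gives $r(A)\le\|A\|$, and so (1) holds.

If $r(A)=1$ or $r(A')=1$, the submodular inequality for $A,A'$ follows from monotonicity. Otherwise take minimizers $J,J'$. Then
$$B(J,A)+B(J',A')\ge B(J\cup J',A\cup A')+B(J\cap J',A\cap A').$$
The last term is at least $r(A\cap A')$. The preceding term is at least $r(A\cup A')$: either $|J\cup J'|\le\tau$, or that term is at least 1 by (3). Thus $r$ is submodular.

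If $X\notin J$ and $1\le|J|\le\tau$, then (3) gives
$$B(J,C_X)=B(J\cup\{X\},\emptyset)+1-\theta\ge1.$$
Since also $B(\emptyset,C_X)=1$, we get $r_X(C_X)=1$. The second claim follows by taking $J=\{X\}$. For the third, fix a minimizer $J$ for $r_0(A)$. Then $r_{X'}(A)=r_0(A)$ for every $X'\notin J$. □

Given $z\in\{\pm1\}^P$, the *agreement* of an entry is its sign times the value of $z$ at its coordinate. For a continuation through the link of $P$, let $a_P$ and $a'_P$ be the average agreements in the early and late slots, respectively.

**Lemma 3** *Fix a node $v$ at the start of the link of $P$ and a string $z\in\{\pm1\}^P$. Put $\Delta=\frac1m\sum_e\sigma_ez(j_e)$. For each continuation $u$ there is an average $\Delta_u$ of $m$ independent signs, with mean $(a_P-a'_P)/2$, such that every function $\varphi\ge0$ satisfies*
$$\mathbb E\big[\varphi(\Delta)\,\mathbf 1[u\text{ accepted}]\big]\le w(u\mid v)\,\mathbb E\,\varphi(\Delta_u).$$
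*In particular, (1) holds. If $v\in F_X$, every seed accepts a continuation in $F_X$.*

**Proof.** Fix $E$. Each $j_e$ is planted in exactly one slot. The resulting questions are therefore independent and uniform. Given the questions, the marked positions in the planted slots are independent and uniform. Each sign condition holds with probability $1/2$, independently of these choices. So $u$ is accepted through $E$ with probability $2^{-m}w(u\mid v)$.

Condition on this event. The terms $\sigma_ez(j_e)$ are independent. For $e\in E$, the term is the agreement of a uniform entry of early slot $e$. For $e\notin E$, it is minus the agreement of a uniform entry of late slot $e$.

Let $\Delta_u$ have this conditional law with $E$ uniformly random. Its terms remain independent. Its mean is as stated, because the slots within each round have equal sizes. A union bound over $E$ gives the inequality.

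For the last claim, take $E=\{e:z_X(j_e)=\sigma_e\}$ and the honest answers. □

### A.2 The Last Two Rounds

**Lemma 4** *Consider a pass with parameter $H$, and fix $z\in\{\pm1\}^{16N}$ before its hash round. We can define a secret $X(z)$, and declare some questions of the last two rounds lucky, so that:*

1. *At every node, a uniform question is lucky with probability at most $H^{-2}$.*
2. *If neither question is lucky and $U\ne R\,X(z)$, then the column round has average agreement at most $1-2^{-10}$ with $z$.*

**Proof.** All distances and weights in this proof are relative. Decode each column of $z$ to a nearest word of the column code. Let $Z\in\mathbb F_2^{\ell\times4k}$ contain the decoded messages. Call a column *conflicting* if $RZ$ and $UG$ differ in it.

First suppose that every row combination $yZ$ is within $1/32$ of the row code. The nearest codeword is then linear in $y$, because $3/32<1/8$. Hence $Z=XG+D$ for some $X$, where each $yD$ has weight at most $1/32$. A nonzero column of $D$ contributes to $yD$ for half of all $y$. So at most $1/16$ of the columns of $D$ are nonzero. Put $X(z)=X$, and declare no $R$ lucky. If $U\ne RX$, at least $1/8-1/16$ of the columns conflict.

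Otherwise some $y_0Z$ is farther than $1/32$ from the row code. For every $y$, one of $yZ$ and $(y+y_0)Z$ is then farther than $1/64$. Choose $X(z)$ arbitrarily. Declare $R$ lucky if all rows of $RZ$ are within $1/64$ of the code, which has probability at most $2^{-\kappa}\le H^{-2}$. For any other $R$, at least $1/64$ of the columns conflict, whatever $U$ is.

Declare a column question lucky if at least $1/64$ of all columns conflict but fewer than $1/128$ of the listed columns do. By the Chernoff bound, this has probability at most $e^{-m_I/512}$. Since $m_I=K\sqrt H$, this is at most $H^{-2}$ for large $N$.

In a conflicting column, an allowed answer differs from the decoded message. Its encoding is therefore at distance at least $1/16$ from that column of $z$. Under the hypotheses of claim 2, at least a fraction $2^{-11}$ of the entries disagree with $z$. □

### A.3 The Loss in One Pass

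Fix a valid set $F$ and consider the values $p$ that define $f_0(F)$. They vanish outside $F$. Fix a node $v\in F$ at the start of a pass with parameter $H$. With $u$ ranging over the descendants of $v$ at the end of the pass, put
$$M=\sum_uw(u\mid v)\,p_u,\qquad \mu(u)=w(u\mid v)\,p_u/M.$$
If $M=0$, then $p_v=0$ by (2), so we assume $M>0$. Let $\Gamma$ be the sum of $w(v'\mid v)$ over $v$ and all its descendants $v'\in F$ up to the end of the pass.

Consider a schedule that uses only seed rules. A *tilt* multiplies the seed distribution at each segment start $v'\in F$ by a density $\varphi_{v'}$. Its *divergence* at $v'$ is $\mathbb E[\varphi_{v'}\ln\varphi_{v'}]$, which is at most $\operatorname{Var}\varphi_{v'}$. Nonnegative numbers $\chi(u')$ are *multipliers* for the tilt if
$$\mathbb E\big[\varphi_{v'}\,\mathbf 1[u'\text{ accepted}]\big]\le w(u'\mid v')\,\chi(u')$$
for all continuations $u'\in F$ of $v'$. Let $W$ denote the product of the multipliers along a path from $v$. Call the tilt *mild* if all divergences are $O(H^{-2})$ and $W=O(1)$ at all segment boundaries in $F$.

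**Lemma 5** *For a mild tilt of a schedule $\omega$ and every $\lambda>0$,*
$$p_v^\omega\le(1+\lambda)\left(M\,\mathbb E_\mu W+O\Big(\frac{\Gamma}{\lambda H^2}\Big)\right).$$

**Proof.** Start at $v$. Draw an independent seed at each reached segment start and move to all accepted continuations. Each reached end node $u$ succeeds independently with probability $p_u$. The event $\mathcal E$ that some node succeeds has probability $p_v^\omega$.

Let $\mathbb P$ be the law of this process, and let $\mathbb P'$ be its law with tilted seeds. Under $\mathbb P'$, a segment boundary $v'\in F$ is reached with probability at most $w(v'\mid v)W(v')$. A union bound gives $\mathbb P'(\mathcal E)\le M\,\mathbb E_\mu W$. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P'\|\mathbb P)=O(\Gamma/H^2)$. Finally,
$$(1-e^{-\lambda})\,\mathbb P(\mathcal E)\le-\ln\mathbb E_{\mathbb P}\,e^{-\lambda\mathbf 1_{\mathcal E}}\le\lambda\,\mathbb P'(\mathcal E)+\mathrm{KL}(\mathbb P'\|\mathbb P),$$
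where the second step is the Gibbs variational inequality. Now use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. □

**Lemma 6** *There is an absolute constant $\delta>0$ such that, for large $N$,*
$$p_v\le(1-\delta)M+O(\Gamma/H^2).$$

**Proof.** Since $p_v\le1$, we may assume $\Gamma\le H^2$. By (2), every schedule gives a value of at most $M$. It therefore suffices to prove a bound of the stated form for one of the four modes. For a mode with seed rules, it suffices to find mild tilts with $\mathbb E_\omega\mathbb E_\mu W\le1-\Omega(1)$. We then apply Lemma 5 with a small constant $\lambda$.

*The reference string.* Let $v'$ be a node just before the test of a block $P$ of scale 0. For $j\in P$, let $z(j)$ be the more likely answer under $\mu$, conditional on passing through $v'$ and being asked $j$. Use $+1$ for ties and for conditions of probability zero.

Every path through the pass now defines a string $z$. For a block $P$ of any scale, the restriction of $z$ to $P$ is determined by the node at which the test of $P$ starts. We may therefore apply Lemmas 3 and 4 to it.

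For $0\le i\le I$, let $A_i$ be the average of $a_P$ over the blocks of scale $i$. Let $A_{I+1}$ be the average agreement in the column round. Then $A_{i+1}$ is the average of $a'_P$ over the blocks of scale $i$.

Put $\beta=2^{-11}/5$. At least one of the following holds.

1. $\mu(U=R\,X(z))\ge1/4$.
2. $\mu(\text{some question is lucky})\ge1/4$.
3. $\mathbb E_\mu[1-A_0]\ge\beta$.
4. $\mathbb E_\mu[A_0-A_1]\ge\beta$.
5. $\mathbb E_\mu[A_1-A_{I+1}]\ge3\beta$.

Indeed, if the first two fail, Lemma 4 gives $\mathbb E_\mu[1-A_{I+1}]\ge5\beta$.

*Case 1.* Use the hash mode. At each node of $F$ just before the hash round, apply $r_0(A)\le\theta+\|A\setminus C_{X(z)}\|$. Apply (2) in all other rounds. The value is at most $3M/4+\theta\Gamma$, and $\theta\le H^{-2}$.

*Case 2.* Use the free mode, and condition each of the last two questions on not being lucky. The divergences are $O(H^{-2})$. We may take $W=0$ after a lucky question, and $W\le(1-H^{-2})^{-2}$ otherwise. Thus the tilt is mild and $\mathbb E_\mu W\le3/4+o(1)$.

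*Case 3.* Use the free mode, and put $\eta=1/H$. At a node $v'$, let $\rho(q)$ be the conditional $\mu$-probability of the next question $q$, divided by its uniform probability. Put $\rho=1$ if $v'$ has $\mu$-probability zero. Define
$$\chi(q)=\Big(\frac{1+\rho(q)}2\Big)^{-2\eta},\qquad \varphi=\chi/\mathbb E\chi.$$
Under a uniform question, $\mathbb E\rho=1$. Jensen's inequality gives $\mathbb E\chi\ge1$, so the numbers $\chi(q)$ are multipliers.

We have $\chi\le4^\eta$, and the pass has at most $2H$ rounds, so $W\le16$. Since $\ln^2x\le x$ for $x\ge1/2$,
$$\operatorname{Var}\varphi\le\mathbb E(\chi-1)^2\le O(\eta^2)\,\mathbb E\ln^2\frac{1+\rho}2=O(\eta^2).$$
Thus the tilt is mild.

For $u$ in the support of $\mu$, let $\Pi(u)$ be the product of the ratios $\rho$ along its path. Since $(1+\rho)/2\ge\sqrt\rho$, we have $W\le\Pi^{-\eta}$.

Let $\nu=H(1-A_0)/2$ be the number of answers at scale 0 that differ from $z$. Each such answer has conditional probability at most $1/2$. Hence $\mu(u)\le w(u\mid v)\,\Pi(u)\,2^{-\nu(u)}$, which gives $\mathbb E_\mu[2^\nu/\Pi]\le\Gamma\le H^2$. By Hölder's inequality,
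$$\mathbb E_\mu W\le\big(\mathbb E_\mu[2^\nu/\Pi]\big)^\eta\big(\mathbb E_\mu2^{-\eta\nu/(1-\eta)}\big)^{1-\eta}\le H^{2/H}\big(\mathbb E_\mu2^{-\nu/H}\big)^{1-\eta}.$$
As $2^{-x}\le1-x/2$ on $[0,1]$, this is at most $1-\beta/4+o(1)$.

*Case 4.* Use the base mode, and put $\eta=\beta/H$. Tilt each link by $\varphi=1-\eta\Delta$. Here $\Delta$ is a uniform sign, so the divergence is at most $\eta^2$. Lemma 3 gives the multiplier $1-\eta(a_P-a'_P)/2$. Thus $W\le(1+\eta)^{H/4}$, and the tilt is mild.

The $H/4$ blocks of scale 1 choose their children independently. For every end node we therefore have
$$\mathbb E_\omega W\le\exp\big(-\beta(A_0-A_1)/8\big)\le1-\beta(A_0-A_1)/8+\beta^2/16.$$
The second step uses $|A_0-A_1|\le2$. Averaging over $\mu$ gives at most $1-\beta^2/16$.

*Case 5.* Use the multiscale mode. For $i\ge1$, put
$$\beta_i=\frac{\beta}{i(i+1)},\qquad \epsilon_i=e^{-m_i\beta_i^2/32},\qquad \eta_i=\frac{4^i}{16H\pi_i}\le\min\Big\{1,\frac{16^i}H\Big\}.$$
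Fix $K$ so large that $\epsilon_i\le256^{-i}\beta/140$ for all $i\ge1$.

Tilt a link of scale $i$ by the density proportional to $1-\eta_i\mathbf 1[\Delta>\beta_i/4]$. Before tilting, $\Delta$ is an average of $m_i$ independent uniform signs. By Hoeffding's inequality, the indicated event has probability at most $\epsilon_i$. The divergence is thus at most $4\eta_i^2\epsilon_i=O(H^{-2})$.

Call a block $P$ of scale $i\ge1$ *steep* on a path if $a_P-a'_P>\beta_i$. For a steep block, Lemma 3 and Hoeffding's inequality give $\Pr[\Delta_u\le\beta_i/4]\le\epsilon_i\le1/2$. We may therefore use the multiplier
$$\frac{1-\frac12\eta_i\mathbf 1[P\text{ steep}]}{1-\eta_i\epsilon_i}.$$
There are $H/4^i$ blocks of scale $i$. Along any path, the denominators contribute a factor of at most $\exp(2\sum_i4^i\epsilon_i)\le e^{\beta/140}$. In particular, the tilt is mild.

Fix an end node. Give a block of scale $i$ the weight $4^i/H$. Let $\psi$ be the total weight of the steep blocks, truncated at 1. Summing $A_i-A_{i+1}$ over $i\ge1$, and using $A_1-A_{I+1}\le2$, gives
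$$A_1-A_{I+1}\le\beta+2\psi.$$
Hence $\mathbb E_\mu\psi\ge\beta$.

To bound the numerators, let each steep block of scale $i$ independently *fire* with probability $\eta_i/2$. The expected product of the numerators is the probability that no steep block is both used and firing. A steep block is selected and fires with probability $\pi_i\eta_i/2$, which is its weight divided by 32.

Choose a family of steep blocks with total weight $\psi'\in[\psi,2]$. By the Bonferroni inequality, some member is used and fires with probability at least
$$\frac12\cdot\frac{\psi'}{32}-\frac12\Big(\frac{\psi'}{32}\Big)^2\ge\frac\psi{70}.$$
Therefore $\mathbb E_\mu\mathbb E_\omega W\le e^{\beta/140}(1-\beta/70)\le e^{-\beta/140}$. □

**Proof of Proposition 1.**

(a) Seed rules are coverage functions. The claim follows from Lemmas 1 and 2, since averaging preserves all the stated properties.

(b) By Lemmas 2 and 3, every rule used by $f_X$ has value 1 on the honest continuations of an honest node. Thus $f_X(F_X)=1$. Each level of $F_X$ has cost 1, and there are at most $1+\sum_s2h/s^2\le4h$ levels.

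(c) Let $d_v$ be the sum over $X$ of the difference between the values at $v$ for $f_X$ and for $f_0$. In one segment, first change the rule and then change its arguments. Lemma 2 bounds the total effect of the first change, and Lemma 1 with (1) bounds that of the second. This gives
$$d_v\le\tau+\sum_uw(u\mid v)\,d_u.$$
Iterate this inequality and average over schedules.

(d) Let $M_s=\sum_vw(v)p_v$, summed over the nodes at the end of pass $s$, so that $M_0=f_0(F)$. Pass $s$ has $H\ge h/(4s^2)$. Lemma 6 gives
$$M_{s-1}\le(1-\delta)M_s+O\big(s^4w(F)/h^2\big).$$
After the last pass, $M_s\le w(F)$. The series $\sum_ss^4(1-\delta)^{s-1}$ converges, and $(1-\delta)^{\log^2N}\le h^{-2}$ for large $N$. The claim follows.

(e) In pass $s$, a block of scale 0 has at most $64bs^2$ coordinates. The tests of that pass use
$$\sum_{i\ge0}\frac H{4^i}\,O\big(2^i(i+\log(bs))\big)=O\Big(\frac{h\log(bs)}{s^2}\Big)$$
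bits. The sum over $s$ is $O(h\log b)$. The last two rounds of each pass use $O(N^{3/4}\log N)$ bits, which is $o(h)$ over all passes. □

### A.4 The Query Lower Bound

**Lemma 7** *Let $f_0\le f_\xi$ be monotone submodular functions on $n$ elements with values in $[0,1]$, where $\xi$ is random. Suppose that $\mathbb E[f_\xi(S)-f_0(S)]\le\epsilon$ for every $S$. Then there are integer-valued monotone submodular functions $g_0$ and $g_\xi$ such that, for either subscript and every $S$,*
$$n^4f(S)\le g(S)\le n^4f(S)+5n|S|,\qquad \Pr[g_\xi(S)\ne g_0(S)]\le n^4\epsilon.$$

**Proof.** Put $\tilde g_0(S)=\lceil n^4f_0(S)\rceil$. Put $\tilde g_\xi(S)=\tilde g_0(S)$ if $f_\xi(S)-f_0(S)\le n^{-4}$, and $\tilde g_\xi(S)=\lceil n^4f_\xi(S)\rceil$ otherwise. In all cases, $|\tilde g-n^4f|\le1$.

Define $g(S)=\tilde g(S)+2|S|(2n-|S|)$. The added term has first differences at least 2 and second differences $-4$. These absorb the rounding errors, so $g$ is monotone submodular. The two-sided bound is immediate, and the probability bound is Markov's inequality. □

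**Proof of Theorem 1.**

*Unit costs.* Let $w_*$ be the cost of a node at the last level. Replace each node $v$ by a path of $w(v)/w_*$ unit-cost nodes ending in $v$. The objectives ignore the new nodes. By Proposition 1(e), the resulting tree has at most $n_0=b^{C_0h}$ nodes, for an absolute integer $C_0\ge1$.

All honest subtrees now have a common size $L\le4h/w_*$. With $\alpha=h/(4C)$, every valid $F$ satisfies
$$f_0(F)\le\frac{|F|}{\alpha L}.\tag{4}$$

*Parameters.* Choose a power of four $b=O(t^2)$ with $b\ge4$ and $b\ge48C_0(t+6)\log b$. Given a large $n$, take the largest power of 16 as $N$ for which $n_0^3<n$. Then $n\le n_0^{48}$, and so
$$\alpha=\Omega(\log n/\log t),\qquad 2^N\ge n^{t+6}.$$
We pad each tree below to exactly $n$ nodes with leaves that the functions $f$ ignore.

*Indistinguishability.* In both parts we will apply Lemma 7 with $\epsilon\le n2^{-N}$. Fix the random choices of an algorithm and run it on $g_0$ for at most $n^t$ queries. Count its output, if any, as one more query. The probability over $\xi$ that $g_\xi$ changes any of these answers is at most
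$$(n^t+1)\,n^52^{-N}=o(1).$$
Averaging over the random choices shows that, for some $\xi$, the output $F$ on $g_\xi$ satisfies $g_\xi(F)=g_0(F)$ with probability $1-o(1)$.

*Part 1.* Let $\xi=X$ be a uniform secret. Proposition 1(c) gives $\epsilon\le\tau n_02^{-N}\le n2^{-N}$. The honest subtree has size $L$ and value $g_X(F_X)\ge n^4$. By (4) and $\alpha L\le n$, every valid $F$ satisfies
$$g_0(F)\le\frac{2n^4|F|}{\alpha L}.$$
The algorithm thus loses a factor of at least $\alpha/2$, both for budget $L$ and for density.

*Part 2.* Attach $n_0^2$ copies of the unpadded tree to a new root, indexed by pairs $(i,j)\in\{1,\dots,n_0\}^2$. Let $S_{ij}$ be the part of $S$ in copy $(i,j)$. The hidden index $\xi$ consists of a uniform secret $X$ and independent uniform indices $j_1,\dots,j_{n_0}$. Put
$$x=\frac2{n_0}\sum_if_X(S_{ij_i}),\qquad y=\frac2{n_0}\sum_i\sum_{j\ne j_i}f_X(S_{ij}).$$
Let $\Phi(x)=e^{-x}$ on $[0,1]$ and $\Phi(x)=(2-x)/e$ on $[1,2]$. This function is convex, decreasing, and at most $e^{-x}$. Define
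$$f^*_\xi(S)=\min\{1-1/n_0,\ 1-\Phi(x)e^{-y}\},$$
$$f^*_0(S)=\min\Big\{1-1/n_0,\ 1-\exp\Big(-\frac2{n_0}\sum_{i,j}f_0(S_{ij})\Big)\Big\}.$$

Nondecreasing concave transformations that fix 0 preserve monotone submodularity. Applying Lemma 1 to the OR of $1-\Phi(x)$ and $1-e^{-y}$ therefore shows that $f^*_\xi$ is monotone submodular. So is $f_0^*$, and $f^*_0\le f^*_\xi$.

Fix $S$ and $X$. The sum $x+y$ does not depend on the indices $j_i$. If $x+y\ge\ln n_0$, replacing $\Phi(x)$ by $e^{-x}$ leaves $f^*_\xi(S)$ at its cap. Otherwise $\mathbb Ex=(x+y)/n_0\le1/2$. Hoeffding's inequality then gives $x\le1$, and hence $\Phi(x)=e^{-x}$, except with probability $e^{-n_0/8}$. Together with Proposition 1(c), this yields
$$\mathbb E[f^*_\xi(S)-f^*_0(S)]\le e^{-n_0/8}+2\tau n_0^22^{-N}\le n2^{-N}.$$

Apply Lemma 7 to these functions and set $Q=\lfloor n^4(1-1/n_0)\rfloor$. The honest subtrees in the copies $(i,j_i)$ give $x=2$. They reach the target with $n_0L+1$ nodes.

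On the other hand, $g_0(F)\ge Q$ implies $f^*_0(F)\ge1-2/n_0$. By (4), this requires
$$|F|\ge\tfrac12\,n_0\,\alpha L\ln(n_0/2).$$
The loss is $\Omega(\alpha\log n_0)=\Omega(\log^2n/\log t)$. □

### A.5 The Algorithm

**Lemma 8** *Algorithm 1 returns a valid set $T$ such that, for every valid set $O$,*
$$d\,f(T)-\lambda c(T)\ge f(O)-\lambda c(O).$$

**Proof.** To find $Z$, repeatedly choose a lowest node whose remaining subtree has at least $t^{d-1}$ nodes, and set that subtree aside. This happens fewer than $t$ times.

We use induction on $d$. The case $d=0$ is trivial. The root of each $V_j$ either has no parent or has its parent in $P$, so every candidate is valid.

Consider $Y=O\cap Z$. Then $O$ is the disjoint union of $P$ and the sets $O_j=O\cap V_j$. Let $T_{j-1}$ be the current set before call $j$. Summing the inductive inequalities gives
$$(d-1)\big(f(T)-f(P)\big)-\lambda c(T)\ge\sum_jf(O_j\mid T_{j-1})-\lambda c(O).$$
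By submodularity, the sum on the right is at least $f(O\mid T)\ge f(O)-f(T)$. Rearranging proves the lemma. □

**Proof of Theorem 2.** Take $d=\lfloor\log_tn\rfloor+1$. Each level of recursion multiplies the total size of the subproblems by at most $2^t$. The work is therefore $2^{td}n^{O(1)}=n^{O(t)}$. We may assume that the optimum is positive.

*Density.* The optimal density $\rho$ is within a factor $n$ of the best density of a root path. After trying $O(\log n)$ prices, we may assume $\lambda\in[\rho/4,\rho/2]$. Lemma 8 then gives a set of density at least $\rho/(4d)$.

*Cover.* Repeatedly apply the density algorithm to the unchosen nodes, with the marginal gains of $\min\{f,Q\}$. When the remaining deficit is $q$, the cost per unit of gain is at most $4d\cdot\mathrm{OPT}/q$. A harmonic sum gives ratio $O(d\log Q)$.

*Budget.* Let $O$ be optimal. Order its nodes and weight each by its marginal gain. The weights sum to $f(O)$, and every subset of $O$ has value at least its weight.

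Descending into any component with more than half the weight, we find a root path $P\subseteq O$, possibly empty, such that each component of $O\setminus P$ has weight at most $f(O)/2$. The algorithm tries all root paths. If $f(P)\ge f(O)/4$, the path itself suffices, so assume otherwise.

Put $L'=L-c(P)$, which is positive, and $g=f(\cdot\mid P)$. Delete $P$ from the forest, and then delete all nodes whose remaining root path costs more than $L'/2$. At most one component of $O\setminus P$ costs more than $L'/2$. The other components survive. They have total cost at most $L'$ and $g$-value at least $f(O)/4$.

The value $f(O)$ is within a factor $n$ of the best value of a feasible root path. We may thus assume $f(O)/(16L')\le\lambda\le f(O)/(8L')$. Lemma 8 gives a set $T$ with
$$g(T)\ge\frac{f(O)}{32d}\Big(1+\frac{2c(T)}{L'}\Big).$$

List $T$ in preorder. Cut the list greedily into maximal intervals whose cost, excluding the first node, is at most $L'/2$. There are at most $1+2c(T)/L'$ intervals. Each interval, together with the root path of its first node, is valid in the remaining forest and costs at most $L'$. By subadditivity, one of these sets has $g$-value at least $f(O)/(32d)$. Its union with $P$ is the required solution. □
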